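\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\1}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Approximation thresholds for spectral partitioning of
$k$-block averaging kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

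\begin{abstract}
We determine how far the spectral rounding guarantees of Choi and Wang
for averaging kernels can be improved in polynomial time. The problem
is to minimize $F(\cO)=\|G_{\cO}P-\Pi\|_{F,\pi}^2$ over $k$-block
partitions of a reversible Markov chain. Rounding the bottom
eigenfunctions of $P^2$ approximates the excess of $F$ over its spectral
lower bound within $\kappa=W/g$, the ratio of spectral width to eigengap.
We prove that this ratio is exactly optimal: for every fixed $k\geq2$
and rational $\kappa>1$, every smaller constant ratio is NP-hard. The
accompanying additive guarantee is optimal as well, and both statements
extend to additive mixtures and multi-horizon objectives. The answer
changes when the eigenfunctions are close to block-constant. For two
blocks and small rounding error, the spectral sweep can still lose a
factor arbitrarily close to $\kappa$, but a semidefinite sweep achieves
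expected ratio $c_*\kappa+5$, where $c_*\in(0.39,1/2]$ is given by a
Gaussian variational formula. Every ratio below $c_*\kappa$ remains
NP-hard in this regime.
\end{abstract}

\tableofcontents

\section{Introduction}

Averaging over the blocks of a partition can make a Markov chain
converge much faster, provided that the blocks are well chosen. Consider
a finite, ergodic kernel $P$ that is reversible with respect to $\pi$,
and let $G_{\cO}$ be the kernel that resamples from $\pi$ within the
current block of $\cO=\{O_1,\ldots,O_k\}$. Writing $\Pi(x,y)=\pi(y)$,
one seeks to minimize
\[
    F(\cO)=\|G_{\cO}P-\Pi\|_{F,\pi}^2 .
\]
We ask how well an efficient algorithm can do so.

Our motivation is a recent series of papers on partition design.
\citet{LCa} study the two-block problem, remark that it is NP-hard in
general, and show that the best singleton is optimal up to an additive
error of $1/2$. \citet{LCb} treat additive mixtures, and \citet{CWb}
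treat Bregman divergences. The guarantees examined here are due to
\citet{CW}, who round the bottom $k-1$ nonconstant eigenfunctions of
$P^2$ by weighted $k$-means. Let $\Delta$ be the excess of $F$ over its
spectral lower bound, $\Delta^*$ its minimum, and $\delta^*$ the optimal
$k$-means error. Their spectral sandwich shows that an optimal
$k$-means partition $\widehat{\cO}$ satisfies
\begin{equation}
    \Delta(\widehat{\cO})\leq\frac Wg\,\Delta^*,
    \qquad
    \Delta(\widehat{\cO})-\Delta^*\leq(W-g)\,\delta^*,
    \label{eq:CW}
\end{equation}
where $g$ is the eigengap and $W$ the spectral width. This partition
depends on only $k-1$ eigenfunctions, so one might expect an algorithm
that reads all of $P$ to do much better. We know of no earlier
quantitative inapproximability bound for this problem.

The closest hardness results concern other quadratic programs.
\citet{GRSW} and \citet{BRS} encode label cover by linear constraints
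and test each vertex with a linear form in independent random variables.
We follow their scheme. However, $F$ is normalized by the block masses,
so we must also control solutions that live on a vanishing fraction of
the vertices. This obstacle is discussed by \citet{BGGLT} for
hypercontractive norms. For a related ratio objective, \citet{BCMV}
obtain hardness of all constant factors only under assumptions stronger
than $\mathrm P\neq\mathrm{NP}$. We overcome it by dominating a signed
operator by a nonnegative one, to which the analytic parallel repetition
method of \citet{DS} applies. Our test for general $k$ combines many
geometric scales, an idea also used by \citet{Bh} for subspace
distortion.

On the algorithmic side, Gaussian rounding of semidefinite relaxations
goes back to \citet{GW} and \citet{Nes}. \citet{PB} use it for integer
least squares, and \citet{FL} optimize over a family of rounding rules.
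We use these ideas to compete with $W/g$.

We obtain three main results.
\begin{itemize}
    \item For two blocks with $W/g=\kappa$ and
    $\delta^*\leq10^{-4}\kappa^{-3}$, a semidefinite sweep has expected
    ratio at most $c_*\kappa+5$, and every ratio below $c_*\kappa$ is
    NP-hard (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Here
    $0.39<c_*\leq1/2$. The worst-case ratio of the spectral sweep on
    the same class is $\kappa$.

    \item For every fixed $k\geq2$, without a restriction on
    $\delta^*$, it is NP-hard to improve either bound in \eqref{eq:CW}
    by any constant factor, at every rational value of $W/g>1$
    (Theorem~\ref{thm:k} and Corollary~\ref{cor:k}). Spectral rounding
    is therefore an optimal polynomial-time algorithm in terms of $W/g$.

    \item The same optimality holds for the additive-mixture,
    finite-horizon and discounted objectives
    (Corollary~\ref{cor:filters}).
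\end{itemize}

Section~\ref{sec:prelim} collects notation and the two constructions
shared by our sharp lower bounds. Section~\ref{sec:two} concerns two
blocks with small rounding error, and Section~\ref{sec:k} concerns the
unrestricted problem. Section~\ref{sec:filters} covers the other
objectives. Section~\ref{sec:limits} discusses the scope of the results.

\section{Preliminaries}
\label{sec:prelim}

\subsection{The Frobenius objective and the spectral sandwich}

We keep the notation of \citet{CW}. The state space $\X$ has $n$
elements. Norms and inner products of functions on $\X$ are those of
$\ell^2(\pi)$, and $\ell^2_0(\pi)$ is the subspace of centered
functions. The kernel $G_{\cO}$ projects orthogonally onto the
block-constant functions. With $Q_{\cO}:=G_{\cO}-\Pi$, a projection of
rank $k-1$, we have $F(\cO)=\Tr(Q_{\cO}P^2)$.

Let $\eta_1\leq\cdots\leq\eta_{n-1}$ be the eigenvalues of $P^2$ on
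$\ell^2_0(\pi)$, with orthonormal eigenfunctions $\phi_j$. For
$2\leq k\leq n-1$, put $g:=\eta_k-\eta_{k-1}$ and
$W:=\eta_{n-1}-\eta_1$. We assume $g>0$. Define
\[
    \Delta(\cO):=F(\cO)-\sum_{j=1}^{k-1}\eta_j,
    \qquad
    \delta(\cO):=\sum_{j=1}^{k-1}\|(I-G_{\cO})\phi_j\|^2,
\]
and let $\Delta^*$ and $\delta^*$ be their minima over $k$-block
partitions. Theorem~4.2 of \citet{CW} states that
\begin{equation}
    g\,\delta(\cO)\leq\Delta(\cO)\leq W\delta(\cO).
    \label{eq:sandwich}
\end{equation}
Hence every minimizer of $\delta$ satisfies \eqref{eq:CW}. Minimizing
$\delta$ is weighted $k$-means in dimension $k-1$. For fixed $k$ it can
be done in polynomial time by enumerating Voronoi partitions
\citep{IKI}. For $k=2$ it suffices to try the sublevel sets of $\phi_1$
\citep[Lemma~3.1 and its proof]{CW}.

An algorithm has \emph{ratio} $\rho$ if its output satisfies
$\Delta\leq\rho\Delta^*$. We call a guarantee \emph{NP-hard} on a class
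of chains if meeting it there in polynomial time implies
$\mathrm P=\mathrm{NP}$. All our reductions output explicit rational
matrices and have a constant multiplicative gap. By Markov's inequality
and repetition, they also exclude randomized algorithms that meet the
guarantee in expectation, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In
upper bounds we treat eigendecompositions, semidefinite programs and
Gaussian samples as exact.

\subsection{Chains with three nonconstant eigenvalues}

The next lemma turns a pair of subspaces into a Markov chain.

\begin{lemma}[Three-level chains]
\label{lem:chain}
Fix a rational $\kappa>1$ and let $\pi$ be uniform. Let
$\ell^2_0(\pi)=\cU_0\oplus\cU_1\oplus\cU_2$ be an orthogonal
decomposition into nonzero subspaces, with projections $E_0,E_1,E_2$ and
$\dim\cU_0=k-1$. From rational bases of $\cU_0$ and $\cU_1$ one can
compute in polynomial time a symmetric kernel $P$ with positive rational
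entries such that $\cU_0$ is the bottom eigenspace of $P^2$,
$W/g=\kappa$, and
\begin{equation}
    \Delta(\cO)=g\Tr(Q_{\cO}E_1)+W\Tr(Q_{\cO}E_2).
    \label{eq:three}
\end{equation}
\end{lemma}

\begin{proof}
Choose a rational $r\in(\sqrt\kappa,\kappa)$, with $\kappa-r$ of order
$1/n$, such that $s:=(\kappa-r)/(r^2-\kappa)<1/(2\kappa n)$. Set
\begin{equation}
    P:=\tfrac12(I+\Pi)+s(E_1+rE_2).
    \label{eq:P}
\end{equation}
The symmetric matrix $E_1+rE_2$ has norm less than $\kappa$ and
annihilates $\1$. Thus $P$ is stochastic with positive entries. Its
eigenvalues on $\cU_0,\cU_1,\cU_2$ are $\frac12$, $\frac12+s$ and
$\frac12+rs$. Therefore $g=s+s^2$ and $W=rs+r^2s^2=\kappa g$. Finally,
$P^2-\eta_1I=gE_1+WE_2$ on $\ell^2_0(\pi)$, which gives
\eqref{eq:three}.
\end{proof}

\subsection{A subspace that encodes satisfiability}

We use the PCP theorem in the following form \citep{AS,ALMSS}. There are
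$c_0\in(0,1)$ and a polynomial-time map from 3-CNF formulas to formulas
with exactly three distinct variables per clause. Satisfiable formulas
remain satisfiable. Unsatisfiable formulas are sent to formulas in which
every assignment violates at least a fraction $c_0$ of the clauses.

Below, $\E_v$ denotes the uniform average over $v\in V$. The point of
part (ii) is that it holds for all $b\in\cB$, however few vertices
carry the mass of $b$.

\begin{proposition}[Homogeneous label cover]
\label{prop:outer}
For every $\tau>0$ there are a finite set $\Sigma$ and a polynomial-time
map sending a 3-CNF formula to a finite set $V$ and a rational basis of
a nonzero subspace $\cB\subseteq(\mathbb R^\Sigma)^V$ with the following
properties.
\begin{enumerate}
    \item[(i)] If the formula is satisfiable, there is $a:V\to\Sigma$
    such that the family of standard basis vectors $(e_{a(v)})_{v\in V}$
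    belongs to $\cB$.
    \item[(ii)] If it is unsatisfiable, then
    $\E_v\|b_v\|_\infty^2\leq\tau\,\E_v\|b_v\|_2^2$ for every $b\in\cB$.
\end{enumerate}
\end{proposition}

\begin{proof}
Apply the PCP theorem, and let $V_0$ be the resulting set of clauses.
Index the satisfying assignments of each clause by
$\Sigma_0=\{1,\ldots,7\}$. Introduce one dummy variable, shared by all
clauses, to which every label gives the value $0$. Draw $v\in V_0$
uniformly, and draw $u$ uniformly from the three variables of $v$ and
the dummy. Write $a[v,u]\in\{0,1\}$ for the value that label $a$ of $v$
gives to $u$.

For $b:V_0\times\Sigma_0\to\mathbb R$, put
$\|b\|^2:=\E_v\sum_ab(v,a)^2$ and
\[
    b_{v,u}:=\sum_ab(v,a)\,e_{a[v,u]}\in\mathbb R^{\{0,1\}},\qquad
    (Rb)(u):=\E[b_{v,u}\mid u],\qquad
    (Tb)(v):=\sum_ab(v,a).
\]
Here $\|Rb\|^2:=\E\|(Rb)(u)\|_2^2$ and $\|Tb\|^2:=\E_v(Tb)(v)^2$. Define
a positive semidefinite operator $\mathcal L$ by
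\[
    \langle b,\mathcal Lb\rangle
    :=\E\|b_{v,u}-(Rb)(u)\|_2^2=\E\|b_{v,u}\|_2^2-\|Rb\|^2 .
\]
For a constant $N$ chosen below, take
\[
    V:=V_0^N,\qquad\Sigma:=\Sigma_0^N,\qquad
    \cB:=(\ker\mathcal L)^{\otimes N}.
\]
The kernel is nonzero, because requiring all $b_{v,u}$ to vanish imposes
at most four independent conditions on the seven coordinates at each
$v$. A satisfying assignment gives an element of $\ker\mathcal L$ made
of standard basis vectors, and its tensor power proves (i).

Now suppose that the formula is unsatisfiable. The first two steps
follow the method of \citet{DS} for expanding games.

\emph{Step 1: nonnegative vectors.} We claim that
\begin{equation}
    \|Rx\|^2\leq(1-c_0/28)\|Tx\|^2\qquad\text{for all }x\geq0.
    \label{eq:base}
\end{equation}
Fix $h=Tx$ and normalize $\E h^2=1$. By convexity we may assume
$x(v,\cdot)=h(v)e_{a(v)}$. Then
$\epsilon:=1-\|Rx\|^2=\langle x,\mathcal Lx\rangle$. The contribution of
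the dummy variable shows that $\operatorname{Var}(h)\leq4\epsilon$.

Assign to each variable $u$ a value $\beta$ at which $y:=(Rx)(u)$ is
largest, and let $V'$ be the set of violated clauses. Each $v\in V'$ has
a variable $u$ with $a(v)[v,u]=1-\beta$. For this pair,
$y(\beta)\geq y(1-\beta)\geq0$ gives
\[
    \|x_{v,u}-y\|_2^2=(h(v)-y(1-\beta))^2+y(\beta)^2\geq h(v)^2/2 .
\]
Hence $\E[h^2\1_{V'}]\leq8\epsilon$. By the triangle inequality,
$\sqrt{c_0}\,\E h\leq\sqrt{8\epsilon}+\sqrt{4\epsilon}$. Squaring gives
$c_0(1-4\epsilon)\leq24\epsilon$, which implies \eqref{eq:base}.

\emph{Step 2: tensor powers.} Let
$Cx:=(\sqrt{6/7}\,Tx,\sqrt{1/7}\,Rx)$ and $\lambda:=1-c_0/196$. By
\eqref{eq:base}, $\|Cx\|^2\leq\lambda\|Tx\|^2$ for $x\geq0$. It follows
that
\begin{equation}
    \|C^{\otimes N}x\|^2\leq\lambda^N\|T^{\otimes N}x\|^2
    \qquad\text{for all }x\geq0.
    \label{eq:tensor}
\end{equation}
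Indeed, replace $C$ by $T$ in one factor at a time. The other factors
have nonnegative entries, so after applying them every fibre in the
remaining coordinate is nonnegative, and the one-factor bound applies
to it.

\emph{Step 3: signed vectors.} Write $\mathcal L=D-R^*R$, where $D$ is
block diagonal with entries
$D_v(a,a')=\mathbb P(a[v,u]=a'[v,u]\mid v)$. Since
$0\preceq\mathcal L\preceq D\preceq7I$, the operator $K:=I-\mathcal L/7$
is positive semidefinite and fixes $\ker\mathcal L$ pointwise. Therefore
$K^{\otimes N}\succeq E_{\cB}$, the orthogonal projection onto $\cB$.
The blocks of $I-D/7$ have entries of absolute value at most $6/7$, and
the blocks of $T^*T$ are all-ones matrices. Thus, entrywise,
\[
    |K|\leq\tfrac67T^*T+\tfrac17R^*R=C^*C .
\]
Given $b\in\cB$, form $x$ by keeping one entry of largest absolute value
in each $b_v$ and setting the others to zero. By \eqref{eq:tensor},
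\[
    \|E_{\cB}x\|^2\leq\langle x,K^{\otimes N}x\rangle
    \leq\bigl\|C^{\otimes N}|x|\bigr\|^2
    \leq\lambda^N\bigl\|T^{\otimes N}|x|\bigr\|^2=\lambda^N\|x\|^2 .
\]
Consequently
$\|x\|^2=\langle x,b\rangle=\langle E_{\cB}x,b\rangle
\leq\lambda^{N/2}\|x\|\|b\|$. Since $\|x\|^2=\E_v\|b_v\|_\infty^2$, any
$N$ with $\lambda^N\leq\tau$ gives (ii).
\end{proof}

\section{The two-block case}
\label{sec:two}

In this section $k=2$, $\phi:=\phi_1$, and a nonempty proper set $S$
stands for the partition $\{S,S^c\}$. Write
\[
    w(S):=\pi(S)\pi(S^c),\qquad
    z_S:=\frac{\1_S-\pi(S)}{\sqrt{w(S)}},\qquad
    \chi_S:=2\cdot\1_S-\1 .
\]
Then $\Delta(S)=\langle z_S,(P^2-\eta_1I)z_S\rangle$ and
$\delta(S)=1-\langle z_S,\phi\rangle^2$. We study the regime of small
$\delta^*$, in which $\phi$ is nearly two-valued.

\subsection{The rounding constant and stability of good cuts}

Let $Z$ be a standard Gaussian variable, with density $f_Z$. For
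$|\mu|<1$ and $\theta\geq0$, put $\sigma_\mu:=\sqrt{1-\mu^2}$ and
\[
    e(\mu,\theta)
    :=\frac{\E(|\mu+\theta\sigma_\mu Z|-1)^2}{\sigma_\mu^2}
    =\theta^2+
     \frac{1+\mu^2-2\E|\mu+\theta\sigma_\mu Z|}{\sigma_\mu^2}.
\]
This is the mean squared error of rounding a Gaussian variable to
$\pm1$, relative to the variance of a random sign with the same mean.
Our constant is
\begin{equation}
    c_*:=\sup_\nu\,\min_{\theta\geq0}\int e(\mu,\theta)\,\nu(d\mu),
    \label{eq:cstar}
\end{equation}
where $\nu$ ranges over the finitely supported probability measures on
$(-1,1)$.

\begin{lemma}[Bounds on the rounding constant]
\label{lem:constant}
The minimum in \eqref{eq:cstar} is attained in $[0,1]$. Moreover,
$0.39<c_*\leq1/2$, and $\min_\theta e(1/2,\theta)=1/3$.
\end{lemma}

\begin{proof}
Since $e$ is even in $\mu$, assume $\mu\geq0$. Put
$y:=\theta\sigma_\mu$. The derivative of $\E(|\mu+yZ|-1)^2$ in $y$ is
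$2y-4f_Z(\mu/y)$. If $\theta\geq1$, then $y^2+\mu^2\geq1$, and
\[
    2f_Z(\mu/y)\leq e^{-\mu^2/(2y^2)}\leq(1+\mu^2/y^2)^{-1/2}\leq y .
\]
So $e(\mu,\cdot)$ is nondecreasing on $[1,\infty)$, proving the first
claim.

Next, $e(\mu,1/2)\leq1/2$ is equivalent to
\begin{equation}
    \E|\mu+\sigma_\mu Z/2|\geq(3+5\mu^2)/8 .
    \label{eq:half}
\end{equation}
For $\mu\geq0.6$, the left side is at least $\mu$, which suffices. In
general, testing against $\operatorname{sgn}(Z+t)$ bounds it below by
$\mu\,\mathbb P(|Z|\leq t)+\sigma_\mu f_Z(t)$. This is concave in $\mu$
and the right side of \eqref{eq:half} is convex, so it is enough to
compare them at the endpoints of three intervals.
\begin{center}
\begin{tabular}{cccc}
\hline
interval & $t$ & lower bound is at least & right side is at most\\
\hline
$[0,0.15]$    & $0$   & $0.398,\ 0.394$ & $0.375,\ 0.390$\\
$[0.15,0.35]$ & $1/2$ & $0.405,\ 0.463$ & $0.390,\ 0.452$\\
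$[0.35,0.6]$  & $1$   & $0.465,\ 0.603$ & $0.452,\ 0.600$\\
\hline
\end{tabular}
\end{center}
Hence $c_*\leq1/2$.

For the other claims we use the identity
\begin{equation}
    \E(|\mu+yZ|-1)^2=(1-\mu)^2+y^2-4\E(yZ-\mu)_+ .
    \label{eq:tail}
\end{equation}
As $\E(yZ-\mu)_+\leq3y^4/\mu^3$, we get
$e(\mu,\theta)\geq\theta^2-12\sigma_\mu^2/\mu^3$ for $\theta\leq1$ and
$\mu>0$. Also $e(0,\theta)=\theta^2+1-2m_1\theta$, where
$m_1:=\E|Z|=0.7978\ldots$. Let $\nu$ put mass $\beta:=1/(2m_1^2)$ at $0$
and the rest at a point tending to $1$. This gives
\[
    c_*\geq\min_\theta\{\theta^2+\beta(1-2m_1\theta)\}
    =1/(4m_1^2)>0.39 .
\]
Finally, $(u-\frac12)_+\leq u_+^2/2$ for all real $u$. At $\mu=1/2$,
expression \eqref{eq:tail} is therefore at least $1/4$, with equality at
$y=0$. Divide by $\sigma_\mu^2=3/4$.
\end{proof}

Both the algorithm and the lower bound use the fact that cuts with small
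rounding error nearly coincide.

\begin{lemma}[Stability]
\label{lem:stability}
Suppose $\delta(S),\delta(S')\leq\zeta<1/32$. After complementing $S'$
if necessary, $\pi(S\sd S')\leq32\zeta\,w(S)$.
\end{lemma}

\begin{proof}
For a suitable sign,
\begin{equation}
    \|\phi\mp z_S\|^2=2-2\sqrt{1-\delta(S)}\leq2\delta(S),
    \label{eq:close}
\end{equation}
and likewise for $S'$. Thus $z_S$ is within $\sqrt{8\zeta}$ of
$\pm z_{S'}$, and some $f$ that is constant on $S'$ and on its
complement has $\|\1_S-f\|^2\leq8\zeta w(S)$. The set
$S'':=\{f\geq1/2\}$ satisfies $\pi(S\sd S'')\leq32\zeta w(S)<w(S)$. So
$S''$ is neither empty nor $\X$, and it equals $S'$ or its complement.
\end{proof}

\subsection{The semidefinite sweep algorithm}

By Lemma~\ref{lem:stability}, the normalization $w(S)$ hardly varies
among good cuts. This lets us replace $\Delta$ by a least squares
objective over sign vectors, which Algorithm~\ref{alg:sdp} relaxes and
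rounds.

\begin{algorithm}[H]
\caption{Two-block semidefinite sweep}
\label{alg:sdp}
\begin{enumerate}
    \item Run the spectral sweep of \citet{CW}: sort the states by
    $\phi$ and list the $n-1$ proper initial segments. Let $S_0$ be one
    with $\delta(S_0)=\delta^*$.
    \item Let $\widetilde E$ be the projection onto
    $\operatorname{span}\{\1,\phi\}$, and set
    \[
        t:=\widetilde E\chi_{S_0},\quad
        A:=\widetilde E+g^{-1}(P^2-\eta_1I)(I-\widetilde E),\quad
        q(z):=\langle z-t,A(z-t)\rangle .
    \]
    \item \emph{Relaxation.} Minimize $\E q(\mu+\Gamma)$ over functions
    $\mu$ and centered Gaussian vectors $\Gamma$ on $\X$, subject to
    $\mu(x)^2+\E\Gamma(x)^2=1$ for all $x$.
    \item \emph{Rounding.} Sample $\Gamma$ and form
    $S^\theta:=\{\mu+\theta\Gamma\geq0\}$ for all $\theta\in[0,1]$.
    \item \emph{Rescoring.} Among the nontrivial sets from Steps 1
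    and 4, return one, $\widehat S$, with the least value of $F$.
\end{enumerate}
\end{algorithm}

Step 3 is a semidefinite program in the second-moment matrix of
$(1,\mu+\Gamma)$. Step 4 yields at most $n+1$ sets, since each state
changes side at most once as $\theta$ increases.

\subsection{Guarantee for the semidefinite sweep}

We first analyze Steps 3 and 4 for an arbitrary well-conditioned form.

\begin{proposition}[Boolean least squares]
\label{prop:bls}
If $I\preceq A\preceq\kappa I$ and $t$ is any function, then
\[
    \E\min_{\theta\in[0,1]}q(\chi_{S^\theta})
    \leq\bigl(c_*(\kappa-1)+4\bigr)\min_{z\in\{\pm1\}^{\X}}q(z).
\]
\end{proposition}

\begin{proof}
Write $|f|_A^2:=\langle f,(A-I)f\rangle$, so that
$|f|_A^2\leq(\kappa-1)\|f\|^2$. Set
\[
    X:=\E\|\mu+\Gamma-t\|^2,\qquad Y:=\E|\mu+\Gamma-t|_A^2 .
\]
Every sign vector is feasible with $\Gamma=0$, so $X+Y\leq\min_zq(z)$.

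Let $\nu$ be the law of $\mu(x)$ when $x$ is weighted proportionally to
$\pi(x)(1-\mu(x)^2)$, and let $\theta\in[0,1]$ minimize
$\int e(\cdot,\theta)\,d\nu$. If all weights vanish, take any $\theta$.
Put
\[
    r:=\mu+\theta\Gamma-t,\qquad d:=\chi_{S^\theta}-\mu-\theta\Gamma .
\]
By \eqref{eq:cstar}, $\E\|d\|^2\leq c_*\E\|\Gamma\|^2\leq c_*X$. Since
$\Gamma$ is centered and $\theta\leq1$, we have $\E\|r\|^2\leq X$ and
$\E|r|_A^2\leq Y$. The triangle and Cauchy--Schwarz inequalities give
\begin{align*}
    \E\|r+d\|^2&\leq(1+\sqrt{c_*})^2X\leq3X,\\
    \E|r+d|_A^2&\leq\bigl(\sqrt Y+\sqrt{c_*(\kappa-1)X}\bigr)^2
      \leq\bigl(1+c_*(\kappa-1)\bigr)(X+Y).
\end{align*}
The two left sides add up to $\E q(\chi_{S^\theta})$.
\end{proof}

\begin{theorem}[Semidefinite sweep guarantee]
\label{thm:upper}
If $W/g\leq\kappa$ and $\delta^*\leq10^{-4}\kappa^{-3}$, then
Algorithm~\ref{alg:sdp} satisfies
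\[
    \E\,\Delta(\widehat S)\leq(c_*\kappa+5)\,\Delta^* .
\]
\end{theorem}

\begin{proof}
Abbreviate $\delta:=\delta^*$ and $w:=w(S_0)$. By construction,
$I\preceq A\preceq\kappa I$, and for nontrivial $S$,
\begin{equation}
    q(\chi_S)=\|\widetilde E(\chi_S-\chi_{S_0})\|^2+4w(S)\Delta(S)/g .
    \label{eq:q}
\end{equation}
We also use $|w(S)-w|\leq\pi(S\sd S_0)$.

Let $S_*$ minimize $\Delta$. By \eqref{eq:sandwich},
$\delta(S_*)\leq\Delta(S_0)/g\leq\kappa\delta$. By
Lemma~\ref{lem:stability} we may assume that $D:=S_0\sd S_*$ has
$\pi(D)\leq32\kappa\delta w\leq8\kappa\delta$. Since
$|z_{S_0}|\leq w^{-1/2}$, equation \eqref{eq:close} gives
\[
    \|\phi\1_D\|\leq\sqrt{32\kappa\delta}+\sqrt{2\delta}
    \leq\sqrt{50\kappa\delta}.
\]
The function $\chi_{S_*}-\chi_{S_0}$ has absolute value $2\cdot\1_D$.
Hence
\[
    \|\widetilde E(\chi_{S_*}-\chi_{S_0})\|^2
    \leq4\pi(D)\bigl(\pi(D)+\|\phi\1_D\|^2\bigr)
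    \leq4w\cdot1856\,\kappa^2\delta^2 .
\]
Using $\delta\leq\Delta^*/g$ and $w(S_*)\leq(1+32\kappa\delta)w$ in
\eqref{eq:q}, we obtain
\begin{equation}
    q(\chi_{S_*})\leq(1+1888\kappa^2\delta)\,4w\Delta^*/g .
    \label{eq:qstar}
\end{equation}

Now let $S$ minimize $q(\chi_S)$ among $S_0$ and the sets $S^\theta$.
Then $q(\chi_S)\leq q(\chi_{S_0})\leq4\kappa\delta w$. As $A\succeq I$,
both $\chi_S$ and $\chi_{S_0}$ are within $2\sqrt{\kappa\delta w}$ of
$t$, so $\pi(S\sd S_0)\leq4\kappa\delta w$. Thus
$w(S)\geq(1-4\kappa\delta)w>0$, and \eqref{eq:q} yields
\[
    \Delta(\widehat S)\leq\Delta(S)
    \leq\frac{g\,q(\chi_S)}{4w(1-4\kappa\delta)} .
\]
Proposition~\ref{prop:bls} and \eqref{eq:qstar} now give
\[
    \E\,\Delta(\widehat S)
    \leq\bigl(c_*(\kappa-1)+4\bigr)(1+2000\kappa^2\delta)\Delta^*
    \leq(c_*\kappa+4+8000\kappa^3\delta)\Delta^*,
\]
and $8000\kappa^3\delta<1$.
\end{proof}

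\subsection{Lower bound for small rounding error}

In the hard instances, $\phi$ determines the cut on most of the space.
On the remainder it specifies only the local proportion of the two
blocks.

\begin{proposition}[Gap instances with small rounding error]
\label{prop:gap}
Fix a rational $\kappa>1$. Let $\mu$ be a symmetric random variable,
independent of $Z$, taking finitely many rational values in $(-1,1)$
with rational probabilities. Put
\[
    s_1:=\E\sigma_\mu^2,\qquad
    s_2:=\min_{\theta\geq0}\E(|\mu+\theta\sigma_\mu Z|-1)^2,\qquad
    s_3:=\E(1-|\mu|)^2 .
\]
For every $\varepsilon\in(0,s_2)$ and every sufficiently small rational
$\alpha>0$, it is NP-hard to distinguish
\[
    \Delta^*\leq g\alpha s_1
    \qquad\text{from}\qquad
    \Delta^*\geq W\alpha(s_2-\varepsilon)
\]
on symmetric chains with $W/g=\kappa$ and
$\delta^*\leq\alpha s_3/(1-\alpha)$.
\end{proposition}

\begin{proof}
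Apply Proposition~\ref{prop:outer} with $\tau$ so small that
$36\sqrt{\tau\kappa/s_1}\leq\varepsilon/2$, and assume
$\alpha<1/(64\kappa)$. Let $M$ be a uniform sign with probability
$1-\alpha$ and a copy of $\mu$ with probability $\alpha$. Given $M$, let
$(x_a)_{a\in\Sigma}$ be independent signs with mean $M$. All
probabilities are rational constants, so these variables can be defined
on a uniform probability space $\Omega$ of constant size. Let
$\X:=V\times\Omega$ with the uniform law, and put
\[
    \cU_0:=\operatorname{span}\{M\},\qquad
    \cU_1:=\Bigl\{\sum_ab_v(a)(x_a-M):b\in\cB\Bigr\},\qquad
    Y:=\{|M|<1\}.
\]
Functions in $\cU_1$ have conditional mean zero given $M$, and the one
with coefficients $b$ has squared norm $\alpha s_1\E_v\|b_v\|_2^2$. By
symmetry, $M$ is centered and $\1_Y-\alpha$ is orthogonal to $\1$,
$\cU_0$ and $\cU_1$. Thus Lemma~\ref{lem:chain} applies and gives a
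chain with $\phi=M/\|M\|$. For $S_0:=\{M\geq0\}$,
\[
    \delta^*\leq\delta(S_0)\leq\frac{\|\chi_{S_0}-M\|^2}{\|M\|^2}
    \leq\frac{\alpha s_3}{1-\alpha}\leq2\alpha .
\]

Suppose the formula is satisfiable, and define $S$ by
$\chi_S=x_{a(v)}$. This cut is balanced, so $z_S=\chi_S$. Moreover
$\chi_S-M$ lies in $\cU_1$ and has squared norm $\alpha s_1$. By
\eqref{eq:three}, $\Delta(S)=g\alpha s_1$.

Suppose the formula is unsatisfiable. Since $s_2\leq1$, we need only
consider $S$ with $\Delta(S)\leq W\alpha$. Then
$\delta(S)\leq\kappa\alpha$. By Lemma~\ref{lem:stability} with
$\zeta=2\kappa\alpha$, we may assume $\pi(S\sd S_0)\leq16\kappa\alpha$,
whence
\[
    \|\chi_S-M\|\leq8\sqrt{\kappa\alpha}+\sqrt\alpha
    \leq9\sqrt{\kappa\alpha}.
\]
Decompose orthogonally
\[
    \chi_S-M=\ell+f+E_2\chi_S,\qquad
    \ell\in\operatorname{span}\{\1,\phi\},\quad f\in\cU_1,
\]
and let $b\in\cB$ be the coefficients of $f$. As $\phi^2\leq2$, we have
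$\|\ell\|_\infty\leq\sqrt3\,\|\ell\|\leq16\sqrt{\kappa\alpha}$. Also
$\E_v\|b_v\|_2^2\leq81\kappa/s_1$, so Proposition~\ref{prop:outer}(ii)
gives $\E_v\|b_v\|_\infty\leq9\sqrt{\tau\kappa/s_1}\leq\varepsilon/8$.

We use the mean central limit theorem \citep{Gold}: if $X_a$ are
independent and centered with total variance $y^2>0$, and $\psi$ is
$1$-Lipschitz, then
\[
    \Bigl|\E\psi\Bigl(\sum_aX_a\Bigr)-\E\psi(yZ)\Bigr|
    \leq y^{-2}\sum_a\E|X_a|^3 .
\]
Apply it on $Y$, conditionally on $v$ and $M$, with
$X_a=b_v(a)(x_a-M)$ and $\psi(u)=|M+u|$. Here $y=\|b_v\|_2\sigma_M$, and
the right side is at most $2\|b_v\|_\infty$. (If $b_v=0$ there is no
error.) The conditional second moments of $M+f$ and $M+yZ$ agree.
Expanding the square and averaging first over $M$ and then over $v$, we
get
\[
    \|(|M+f|-1)\1_Y\|^2
    \geq\alpha\bigl(s_2-4\E_v\|b_v\|_\infty\bigr)
    \geq\alpha(s_2-\varepsilon/2).
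\]
Because $\chi_S$ takes the values $\pm1$,
\[
    \|E_2\chi_S\|\geq\|(\chi_S-M-f)\1_Y\|-\|\ell\1_Y\|
    \geq\sqrt\alpha\,
      \bigl(\sqrt{s_2-\varepsilon/2}-16\sqrt{\kappa\alpha}\bigr).
\]
For small $\alpha$ this is at least $\sqrt{\alpha(s_2-\varepsilon)}$.
Finally, \eqref{eq:three} and $4w(S)\leq1$ give
$\Delta(S)\geq W\|E_2z_S\|^2\geq W\|E_2\chi_S\|^2$.
\end{proof}

\begin{theorem}[Two-block lower bounds]
\label{thm:lower}
Fix $\delta_0>0$ and a rational $\kappa>1$. On symmetric chains with
$W/g=\kappa$ and $\delta^*\leq\delta_0$, the following are NP-hard:
\begin{enumerate}
    \item[(a)] every constant ratio $\rho<c_*\kappa$;
    \item[(b)] if $\kappa>3$, the guarantee
    $\Delta(\widehat S)-\Delta^*\leq c\,(W-3g)\delta^*$, for every
    constant $c\in(0,1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), choose $\nu$ with
$\min_\theta\int e(\cdot,\theta)\,d\nu>\rho/\kappa$. Since $e$ is
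continuous and even in $\mu$, and $\theta$ may be restricted to $[0,1]$,
we may take $\nu$ symmetric with rational atoms and weights. Give $\mu$
the law proportional to $\sigma_\mu^{-2}\nu(d\mu)$. Then
$s_2/s_1>\rho/\kappa$, and for small $\varepsilon$ the gap in
Proposition~\ref{prop:gap} exceeds $\rho$.

For (b), let $\mu=\pm1/2$. Then $s_1=3/4$, and $s_2=s_3=1/4$ by
Lemma~\ref{lem:constant}. On a satisfiable instance the guarantee would
produce a cut with
\[
    \Delta(\widehat S)
    \leq\frac{3g\alpha}4+\frac{c(W-3g)\alpha}{4(1-\alpha)}
    <W\alpha\Bigl(\frac14-\varepsilon\Bigr)
\]
once $\varepsilon$ and $\alpha$ are small. In both parts, small $\alpha$
also ensures $\delta^*\leq\delta_0$.
\end{proof}

The threshold for small rounding error thus lies in
$[c_*\kappa,\,c_*\kappa+5]$. Part (b) shows that the additive bound in
\eqref{eq:CW} allows no comparable improvement when $\kappa$ is large.
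The choice $\mu\equiv0$ is the test with unbiased signs of \citet{BRS}.
It gives only $1-m_1^2<0.364$ in place of $c_*$, so biased signs are
needed to match the algorithm.

\subsection{Contrast with the spectral sweep}

The next example shows that the gain in Theorem~\ref{thm:upper} cannot
be obtained by a better analysis of the spectral sweep, which returns
the initial segment with the least value of $F$.

\begin{proposition}[Worst case of the spectral sweep]
\label{prop:sweep}
Fix $\delta_0>0$ and a rational $\kappa>1$. Over chains with
$W/g=\kappa$ and $0<\delta^*\leq\delta_0$, the supremum of the ratio of
the spectral sweep is $\kappa$.
\end{proposition}

\begin{proof}
The upper bound follows from \eqref{eq:CW}. For the lower bound, let
$\X=X_-\sqcup Y\sqcup X_+$ be uniform, with $|X_-|=|X_+|$,
$Y=\{1,\ldots,4N\}$ and $\pi(Y)=\alpha$. Let $t=\pm1$ on $X_\pm$ and
$t(j)=\varepsilon(j-2N-\frac12)$ on $Y$. Let $u$ repeat the pattern
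$(1,-1,-1,1)$ on $Y$ and vanish elsewhere. The functions $\1,t,u$ are
orthogonal. Apply Lemma~\ref{lem:chain} with
$\cU_0=\operatorname{span}\{t\}$ and $\cU_1=\operatorname{span}\{u\}$.

The possible initial segments are the same for all small
$\varepsilon>0$, so by continuity we may evaluate them at
$\varepsilon=0$. There the cut $\chi_S=t+u$ has $\Delta(S)=g\alpha$.
Evaluating the two nontrivial sublevel sets of $t$ gives
$\delta^*=\alpha/(1+\alpha)$. An initial segment $S$ has
$\langle\chi_S,u\rangle=0$ unless it splits $Y$, in which case
$|\langle\chi_S,u\rangle|\leq\alpha/(2N)$ and $4w(S)\geq1-\alpha^2$.
Hence every initial segment satisfies
\[
    \Delta(S)\geq W\bigl(\delta(S)-\|E_1z_S\|^2\bigr)
    \geq W\alpha\left(\frac1{1+\alpha}-\frac1{4N^2(1-\alpha^2)}\right).
\]
Let $\alpha\to0$ and $N\to\infty$.
\end{proof}

\section{The \texorpdfstring{$k$}{k}-block case}
\label{sec:k}

We now allow any fixed $k\geq2$ and drop the restriction on $\delta^*$.
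To reach the full ratio $\kappa$, we need a subspace that either nearly
contains an indicator function or is nearly orthogonal to all of them.
Gaussian behavior, as in Section~\ref{sec:two}, is not enough, because a
Gaussian variable correlates well with its sign.

\subsection{A multiscale test}

We use linear forms whose variance is spread over $m$ different scales.
Fix an integer $m\geq1$. For $1\leq j\leq m$, put
\[
    p_j:=\frac{4^{-j}}m,\qquad q_j:=\frac{4^j}{4+4^2+\cdots+4^m}.
\]
Draw $J$ with $\mathbb P(J=j)=q_j$. Given $J$, let $(x_a)_{a\in\Sigma}$
be independent Bernoulli variables with mean $p_J$. For
$b\in\mathbb R^\Sigma$, define
\[
    \Lambda_b:=\sum_ab(a)(x_a-p_J).
\]
With $\bar p:=\E p_J$, we have $q_jp_j=\bar p/m$ for every $j$, and
\begin{equation}
    \E\Lambda_b^2=\E[p_J(1-p_J)]\,\|b\|_2^2
    \geq\tfrac34\bar p\,\|b\|_2^2 .
    \label{eq:isometry}
\end{equation}
If $b$ is a standard basis vector, then $\Lambda_b$ is nearly an
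indicator. The following lemma covers vectors with no large coordinate.

\begin{lemma}[Multiscale test]
\label{lem:scales}
If $\|b\|_\infty^2\leq p_m\|b\|_2^2$, then every event $S$ satisfies
\[
    \bigl(\E[|\Lambda_b|\1_S]\bigr)^2
    \leq\frac{80}m\,\mathbb P(S)\,\E\Lambda_b^2 .
\]
\end{lemma}

\begin{proof}
Assume $\|b\|_2=1$ and $y:=\mathbb P(S)>0$. By conditional independence,
\[
    \E[\Lambda_b^4\mid J=j]\leq3p_j^2+p_j\sum_ab(a)^4\leq4p_j^2 .
\]
Since $\mathbb P(S\mid J=j)\leq\min\{1,y/q_j\}$, H\"older's inequality
gives
\begin{align*}
    \E[|\Lambda_b|\1_S]
    &\leq\sum_{j=1}^mq_j\sqrt{2p_j}\,\min\{1,y/q_j\}^{3/4}\\
    &=\sqrt{\frac{2\bar py}m}\,
      \sum_{j=1}^m\min\bigl\{(q_j/y)^{1/2},(y/q_j)^{1/4}\bigr\}.
\end{align*}
As $q_{j+1}=4q_j$, the terms with $q_j\leq y$ add up to at most $2$, and
the others to at most $(1-2^{-1/2})^{-1}$. The total is less than
$\sqrt{30}$. Square and use \eqref{eq:isometry}.
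\end{proof}

\subsection{Optimality of spectral rounding}

Composing this test with Proposition~\ref{prop:outer} gives the largest
gap that \eqref{eq:sandwich} permits.

\begin{theorem}[Hardness of the spectral sandwich]
\label{thm:k}
Fix $k\geq2$, a rational $\kappa>1$ and $\varepsilon\in(0,1)$. On
symmetric chains with $W/g=\kappa$, it is NP-hard to distinguish
\[
    \Delta^*\leq(1+\varepsilon)\,g\,(k-1)
    \qquad\text{from}\qquad
    \Delta^*\geq(1-\varepsilon)\,W(k-1).
\]
\end{theorem}

\begin{proof}
Let $m:=\lceil200\kappa/\varepsilon\rceil$ and apply
Proposition~\ref{prop:outer} with $\tau:=p_m/m$. Note that $\tau$ does
not depend on $\Sigma$. Realize $J$ and $(x_a)_{a\in\Sigma}$ on a
uniform probability space $\Omega$ of constant size. Give
$\X:=\{1,\ldots,k\}\times V\times\Omega$ the uniform law, and let
\[
    \cU:=\bigl\{(i,v,\omega)\mapsto\Lambda_{b^i_v}(\omega):
              b^1,\ldots,b^k\in\cB\bigr\}.
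\]
Then $\dim\cU\geq k$, and $\cU$ is orthogonal to every function of $i$
alone. Choose any rational $(k-1)$-dimensional subspace
$\cU_0\subset\cU$, let $\cU_1$ be its orthogonal complement in $\cU$,
and apply Lemma~\ref{lem:chain}. Let $E=E_0+E_1$ be the projection onto
$\cU$, and define
\[
    o(\cO):=\Tr(Q_{\cO}E)=\Tr(G_{\cO}E)
    =\sum_{i=1}^k\frac{\|E\1_{O_i}\|^2}{\pi(O_i)} .
\]
Since $\Tr(Q_{\cO}E_2)=k-1-o(\cO)$, equation \eqref{eq:three} gives
\begin{equation}
    0\leq\Delta(\cO)-W\bigl(k-1-o(\cO)\bigr)\leq g(k-1).
    \label{eq:overlap}
\end{equation}

Suppose the formula is satisfiable. For $i<k$, let
$O_i:=\{(i,v,\omega):x_{a(v)}(\omega)=1\}$, and let $O_k$ contain the
remaining states. The function $f_i$ that equals $x_{a(v)}-p_J$ on the
$i$th copy of $V\times\Omega$ and zero elsewhere belongs to $\cU$, and
\[
    \|\1_{O_i}-f_i\|^2=\frac{\E p_J^2}k\leq\frac{p_1\bar p}k
    =\frac{\pi(O_i)}{4m},\qquad i<k .
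\]
Hence $o(\cO)\geq(k-1)(1-1/(4m))$, and \eqref{eq:overlap} gives
\[
    \Delta(\cO)\leq(k-1)\bigl(g+W/(4m)\bigr)\leq(1+\varepsilon)g(k-1).
\]

Suppose the formula is unsatisfiable. Take $f\in\cU$ with coefficients
$b^1,\ldots,b^k$. Call $(i,v)$ \emph{heavy} if
$\|b^i_v\|_\infty^2>p_m\|b^i_v\|_2^2$. Write $f=f'+f''$, where $f'$ is
the restriction of $f$ to the heavy fibres $\{(i,v)\}\times\Omega$. By
Proposition~\ref{prop:outer}(ii) and the identity in
\eqref{eq:isometry},
\[
    \|f'\|^2\leq(\tau/p_m)\|f\|^2=\|f\|^2/m .
\]
Fix $S\subseteq\X$. Apply Lemma~\ref{lem:scales} on each remaining
fibre, and then the Cauchy--Schwarz inequality over $(i,v)$. This gives
$|\langle f'',\1_S\rangle|\leq\sqrt{80\pi(S)/m}\,\|f\|$. Therefore
\[
    |\langle f,\1_S\rangle|\leq(1+\sqrt{80})\sqrt{\pi(S)/m}\,\|f\|
    \qquad\text{for all }f\in\cU,
\]
and so $\|E\1_S\|^2\leq100\pi(S)/m$. Every $k$-block partition thus has
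$o(\cO)\leq100k/m\leq\varepsilon(k-1)$. By \eqref{eq:overlap},
$\Delta(\cO)\geq(1-\varepsilon)W(k-1)$.
\end{proof}

\begin{corollary}[Exact approximation threshold]
\label{cor:k}
Fix $k\geq2$, a rational $\kappa>1$ and $c\in(0,1)$. On symmetric chains
with $W/g=\kappa$, each of the guarantees
\[
    \Delta(\widehat{\cO})\leq c\,\frac Wg\,\Delta^*,
    \qquad
    \Delta(\widehat{\cO})-\Delta^*\leq c\,(W-g)\,\delta^*
\]
is NP-hard. With $c=1$, both are attained by spectral rounding.
\end{corollary}

\begin{proof}
Recall that $\delta^*\leq k-1$. In the first case of
Theorem~\ref{thm:k}, the two guarantees would bound
$\Delta(\widehat{\cO})/(k-1)$ by $c(1+\varepsilon)W$ and by
$(1+\varepsilon)g+c(W-g)$, respectively. For small $\varepsilon$, both
are less than $(1-\varepsilon)W$. Evaluating $\Delta(\widehat{\cO})$
would then distinguish the two cases. The last statement is
\eqref{eq:CW}.
\end{proof}

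\section{Additive mixtures and multi-horizon objectives}
\label{sec:filters}

\citet{CW} also minimize
\[
    \Bigl\|\frac{P+G_{\cO}}2-\Pi\Bigr\|_{F,\pi}^2,\qquad
    \sum_{t=1}^Tw_t\|G_{\cO}P^t-\Pi\|_{F,\pi}^2,\qquad
    \sum_{t\geq1}\gamma^{t-1}\|G_{\cO}P^t-\Pi\|_{F,\pi}^2,
\]
where the weights $w_t\geq0$ are not all zero and $0\leq\gamma<1$. We
take these parameters to be fixed and rational. By their
Propositions~5.1 and~6.1, each objective equals $\Tr(Q_{\cO}h(P))$ plus
a term that does not depend on the $k$-block partition, with
\[
    h(\xi)=\frac\xi2,\qquad
    h(\xi)=\sum_{t=1}^Tw_t\xi^{2t},\qquad
    h(\xi)=\frac{\xi^2}{1-\gamma\xi^2},
\]
respectively. Define $g_h,W_h,\Delta_h^*,\delta_h^*$ as in
Section~\ref{sec:prelim}, with $h(P)$ in place of $P^2$. Their
Theorems~5.2 and~6.2 give the analogue of \eqref{eq:CW} for these
quantities.

\begin{corollary}[Optimality for the other objectives]
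\label{cor:filters}
Fix one of these functions $h$, together with $k\geq2$, a rational
$\kappa>1$ and $\varepsilon\in(0,1)$. On symmetric chains with
$|W_h/g_h-\kappa|\leq\varepsilon$, it is NP-hard to distinguish
$\Delta_h^*\leq(1+\varepsilon)g_h(k-1)$ from
$\Delta_h^*\geq(1-\varepsilon)W_h(k-1)$. Hence it is NP-hard to improve
the ratio $W_h/g_h$, or the additive error $(W_h-g_h)\delta_h^*$, by any
constant factor.
\end{corollary}

\begin{proof}
Use the chain from the proof of Theorem~\ref{thm:k}. Each $h$ has a
continuous positive derivative on $(0,1)$. By \eqref{eq:P}, the
eigenspaces of $h(P)$ on $\ell^2_0(\pi)$ are therefore
$\cU_0,\cU_1,\cU_2$, in increasing order, and
\[
    \frac{W_h}{g_h}
    =\frac{h(\frac12+rs)-h(\frac12)}{h(\frac12+s)-h(\frac12)}
    \longrightarrow\kappa\qquad\text{as }r\uparrow\kappa .
\]
Choose $r$ so that $|W_h/g_h-\kappa|\leq\varepsilon$. Inequality
\eqref{eq:overlap} holds for the new objective, the bounds on $o(\cO)$
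are unchanged, and $W_h/(4m)\leq\varepsilon g_h$. This proves the gap.
The last claim follows as in Corollary~\ref{cor:k}.
\end{proof}

\section{Interpretation and limitations}
\label{sec:limits}

The guarantees \eqref{eq:CW} are unchanged when the nonconstant spectrum
of $P^2$ is shifted or rescaled, and our sharp instances use this
freedom: the chains \eqref{eq:P} have $W=O(1/n)$. Some restriction on
$W$ is necessary. For $k=2$ the best singleton has additive error at
most $1/2$ \citep[Proposition~4.10]{LCa}, so the full gap of
Theorem~\ref{thm:k} is easy to decide when $W-g>1/2$.

A ratio linear in $\kappa$ is nevertheless unavoidable for chains of
constant width. To show this we use a theorem of \citet{Gur}, which
\citet{CNN} applied in a similar way to discrepancy. There is
$c_1\in(0,1)$ for which the following is NP-hard: given a family of
$4$-element sets, distinguish the case where some set meets each of them
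in exactly two elements from the case where every set fails to do so for
at least a fraction $c_1$ of them.

\begin{proposition}[Chains of constant width]
\label{prop:wide}
For $k=2$ and every $\kappa\geq4$, every constant ratio below
$(c_1/256)^2\kappa$ is NP-hard on chains with $\eta_1=0$, $W=1/4$ and
$W/g\leq\kappa$.
\end{proposition}

\begin{proof}
Let $U$ be the union of the given sets, and put
$\X:=(U\sqcup\{0\})\times\{\pm1\}$. Under $\pi$, the sign is uniform and
independent of the element, the element $0$ has mass $1/2$, and the
elements of $U$ have masses proportional to their degrees. Let $G$
resample the sign. On $U\times\{\pm1\}$, let $K$ keep the sign and move
from $i$ to a uniform element of a uniformly chosen set containing $i$.
Both kernels are reversible and positive semidefinite. With
$\theta:=1/\lfloor\sqrt\kappa\rfloor\leq1/2$, let $P_0$ equal $G$ on
$\{0\}\times\{\pm1\}$ and $\theta I+(1-\theta)(G+K)/2$ elsewhere. Set
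$P:=(P_0+\Pi)/2$.

On $\ell^2_0(\pi)$, the operator $P_0$ has the simple eigenvalue $0$.
Its other eigenvalues lie in $[\theta,1]$ and include $1$. Thus
$\eta_1=0$, $\Delta=F$, $W=1/4$ and $W/g\leq\theta^{-2}\leq\kappa$.

If $T\subseteq U$ splits every set evenly, define
$\chi_S(i,s):=s(2\cdot\1_T(i)-1)$. Both $G$ and $K$ annihilate this
function, so $F(S)\leq\theta^2/4\leq1/\kappa$.

In the other case, take any $S$ with $p:=\pi(S)\in(0,1/2]$, and put
$f:=\1_S-p$. Then
\[
    \langle f,P_0f\rangle
    \geq\frac14\|Gf\|^2
     +\frac18\,\E_{e,s}\Bigl(\frac14\sum_{i\in e}f(i,s)\Bigr)^2,
\]
where $e$ is a uniform set of the family and $s$ a uniform sign. Since
$G\1_S$ takes values in $\{0,\frac12,1\}$, we have
$\|Gf\|^2\geq p/2-p^2$, which is at least $p/8$ if $p\leq3/8$. If
$p>3/8$, every unevenly split set contributes at least $1/64$ inside the
expectation. Either way,
$\langle f,P_0f\rangle\geq c_1p(1-p)/128$. Hence
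$F(S)=\|Pz_S\|^2\geq\langle z_S,Pz_S\rangle^2\geq(c_1/256)^2$.
\end{proof}

Three questions remain open. We do not know whether the sharp constants
persist when $W$ is small but independent of $n$. We have determined the
threshold for small rounding error only when $k=2$, and only up to an
additive constant. Finally, we have no closed form for $c_*$. A rough
numerical evaluation suggests $c_*\approx0.44$, but only the bounds in
Lemma~\ref{lem:constant} are proved or used.

\end{document}
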